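# A Short Proof of Asymptotic Linearity in Average Derivative Quantile Regression

Claude

*Autonomous unpublished manuscript*

Chaudhuri, Doksum and Samarov (1997) proposed two estimators of the weighted average gradient of a conditional quantile function, both based on local polynomial fits. Their main theorem states that, under smoothness, kernel and bandwidth conditions, the two estimators are asymptotically linear with the same influence function. We give a short, self-contained proof for both estimators, with the original orders of smoothness and the full original ranges of bandwidths. We correct two sign conventions, and we read the continuity assumption on the derivative of the error density as joint continuity. Convexity reduces the analysis of a local fit to bounds at finitely many nonrandom parameter values, and one averaging lemma handles every double sum that arises. The only probability inequalities used are those of Bernstein and Chebyshev.

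*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Average derivative, Bahadur representation, convexity, equivalent kernel, local polynomial, quantile regression.

## 1. Introduction.

Let $\theta(x)$ be the $\alpha$th quantile of a response $Y$ given that a $d$-dimensional covariate $X$ equals $x$. The gradient $\nabla\theta$ describes how the covariates move that part of the response distribution, but it can be estimated only slowly when $d$ is large. Its weighted mean $\beta=E\{w(X)\nabla\theta(X)\}$ is more accessible. Chaudhuri, Doksum and Samarov (1997), hereafter CDS, showed that, given enough smoothness, a "plug in" estimator and a "by parts" estimator of $\beta$ are both $n^{1/2}$-consistent and asymptotically normal. This is the quantile counterpart of the results of Härdle and Stoker (1989) and Powell, Stock and Stoker (1989) for conditional means. Our purpose is to simplify its proof.

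**1.1. Earlier work.** The proof in CDS rests on a uniform Bahadur representation, obtained by adapting the arguments of Chaudhuri (1991a, b). These require control of the local sample sizes, a preliminary uniform rate of convergence, and the description of regression quantiles in Koenker and Bassett (1978). CDS then remove the random normalization, expand the inverse of the local design matrix, and compute the moments of two resulting families of kernels. The "by parts" estimator calls for a second $U$-statistic calculation and for results on uniform convergence of density estimators.

Uniform Bahadur representations were later established in other settings. Kong, Linton and Xia (2010) treat general losses and mixing data. Guerre and Sabbah (2012) obtain uniformity in the quantile level and bandwidth from a maximal inequality with bracketing entropy. Both assume a Lipschitz kernel, whereas CDS use the indicator of a cube. See also Lee, Song and Whang (2015). Lee (2022) studies average quantile derivatives through a new Bahadur representation for a different first stage, which inverts a kernel estimator of the conditional distribution function.

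**1.2. The present argument.** Like CDS, we first linearize and then average. Three observations shorten the work.

First, a subgradient $G$ of a convex function with minimizer $\hat v$ satisfies $G(v)^T(\hat v-v)\le0$ at every $v$. If a local fit were far from its linear approximation, this inequality would fail at a point of a fixed lattice. So we need to control $G$ only on the lattice. We need no bound between lattice points, no preliminary rate, and no estimating equation at the minimizer. This step is a variant of the method of Niemiro (1992), who derived Bahadur representations from the monotonicity of subgradients. The idea of using convexity to trap a minimizer near its linear approximation is found in Pollard (1991) and Hjort and Pollard (1993).

Second, averaging a kernel estimator of a derivative over the sample amounts to an integration by parts. We prove this once, by the projection method of Hoeffding (1948) as used by Powell, Stock and Stoker (1989). The same lemma then serves for the estimators of $\theta$, of the density of $X$, and of both their gradients.

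Third, the equivalent kernel of a local polynomial fit reproduces polynomials exactly [see, e.g., Fan and Gijbels (1996)], and it is unchanged when the design weight is multiplied by a constant. These two facts verify the hypotheses of the averaging lemma, with no expansion of a matrix inverse.

Section 2 states the theorem, Section 3 discusses its conditions, and Section 4 gives the complete proof.

## 2. Estimation and main results.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in R^d\times R$, and fix $0<\alpha<1$. Write $f$ for the density of $X$, $\ell=\nabla f/f$ and $\epsilon_i=Y_i-\theta(X_i)$. The target is

$$\beta=\int\nabla\theta(x)\,w(x)f(x)\,dx .$$

For a multi-index $u$, let $[u]=u_1+\cdots+u_d$, and let $t^u$ and $D^u$ be the corresponding monomial and partial derivative. Put $B=[-1,1]^d$ and

$$b(t)=(t^u)_{[u]\le k}\,1\{t\in B\}\in R^s,\qquad b_{ij}=b\{(X_j-X_i)/\delta\},$$

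where $\delta=\delta_n$ is a bandwidth and $s$ is the number of monomials. With $\rho_\alpha(y)=|y|+(2\alpha-1)y$, let $\hat c_i$ be any measurable choice of a minimizer over $c\in R^s$ of

$$\sum_{j\ne i}\rho_\alpha(Y_j-b_{ij}^Tc).\tag{2.1}$$

Observations outside the cube $X_i+\delta B$ contribute only a constant to (2.1). For $[\nu]\le1$, the estimator of $D^\nu\theta(X_i)$ is $\delta^{-[\nu]}\hat c_{i,\nu}$. This defines $\hat\theta(X_i)$ and $\nabla\hat\theta(X_i)$. With a second bandwidth $h=h_n$, let

$$\hat f(X_i)=\frac1{(n-1)h^d}\sum_{j\ne i}W\Big(\frac{X_j-X_i}h\Big),\qquad
\nabla\hat f(X_i)=\frac1{(n-1)h^{d+1}}\sum_{j\ne i}W^{(1)}\Big(\frac{X_j-X_i}h\Big),$$

and let $\hat\ell=\nabla\hat f/\hat f$, taken to be zero if $\hat f=0$. The two estimators of CDS are

$$\hat\beta_1=\frac1n\sum_{i}w(X_i)\nabla\hat\theta(X_i),\qquad
\hat\beta_2=-\frac1n\sum_{i}\hat\theta(X_i)\{\nabla w(X_i)+w(X_i)\hat\ell(X_i)\}.$$

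Let $V\subset R^d$ be open and convex. For $p>0$ and $l=\lceil p\rceil-1$, the class $H_p(V)$ consists of the $C^l$ functions on $V$ whose derivatives of order $l$ are Hölder continuous with exponent $p-l$.

*Condition 1:* $f\in H_{p_1}(V)$, and $f>0$ on $V$.

*Condition 2:* $w\in H_{p_2}(V)$, and the support $S$ of $w$ is a compact subset of $V$.

*Condition 3:* For $e$ in a neighborhood of zero, the conditional density $f_{\epsilon|X}(e|\cdot)$ belongs to $H_{p_3}(V)$. Its derivative with respect to $e$ exists and is continuous in $(e,x)$ for such $e$ and $x\in V$. Also, $g(x):=f_{\epsilon|X}(0|x)=f_{Y|X}\{\theta(x)|x\}$ is positive on $V$.

*Condition 4:* $\theta\in H_{p_4}(V)$.

*Condition 5:* The kernels $W:R^d\to R$ and $W^{(1)}:R^d\to R^d$ are bounded, measurable and zero off $B$. For $[u]\le k'$,

$$\int W(t)t^u\,dt=1\{u=0\},\qquad \int W^{(1)}(t)t^u\,dt=u\,1\{[u]=1\}.$$

**THEOREM** (CDS). *Let $0<\gamma\le1$ and $\delta\asymp n^{-\kappa}$.*

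*(a) For $\hat\beta_1$, suppose that Conditions 1–4 hold with $p_1=p_2=p_3=1+\gamma$ and $p_4>3+3d/2$, that $k=\lfloor p_4\rfloor$, and that*

$$\frac1{2(p_4-1)}<\kappa<\frac1{4+3d}.\tag{2.2}$$

*(b) For $\hat\beta_2$, suppose that Conditions 1–5 hold with $p_1=p_2=p_4=p>3+2d$, $p_3=\gamma$ and $k'=\lfloor p\rfloor$. Suppose also that $k=\lfloor q\rfloor$ with $3d/2<q\le p$, that $h\asymp n^{-\tau}$, and that*

$$\frac1{2q}<\kappa<\frac1{3d},\qquad \frac1{2(p-1)}\le\tau\le\frac1{4(d+1)}.\tag{2.3}$$

*Then, for $j=1$ in case (a) and $j=2$ in case (b),*

$$\hat\beta_j-\beta=\frac1n\sum_{i=1}^n\Big[w(X_i)\nabla\theta(X_i)-(\alpha-1\{\epsilon_i\le0\})\frac{\nabla w(X_i)+w(X_i)\ell(X_i)}{g(X_i)}-\beta\Big]+o_p(n^{-1/2}).\tag{2.4}$$

The summands in (2.4) are bounded, centered and i.i.d., so asymptotic normality follows.

REMARK 2.1. CDS write the local polynomial in powers of $X_i-X_j$ and give $W^{(1)}$ first moments equal to $-1$. Taken literally, these conventions would estimate $-\nabla\theta$ and $-\nabla f$. We use the signs that their proof requires. In Condition 3 we have read their continuity requirement as joint continuity in $(e,x)$. It is used only to make (4.1) below uniform on compact sets.

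## 3. Discussion.

*Smoothness.* In case (a), the proof uses only continuous differentiability of $f$, $w$ and $g$. In case (b), it uses only continuity of $g$. Thus $\gamma$ plays no role. CDS also require the kernels to be continuous, of bounded variation, and even or odd. These properties are not needed and have been left out of Condition 5.

*The bandwidths.* The lower bounds on $\kappa$ make the Taylor error negligible. The upper bounds do the same for the linearization error, which is of order $(n\delta^d)^{-3/4}$ up to a logarithm. Both endpoints for $\tau$ are allowed in (2.3). At the lower one, the usual bias bound $O(h^{p-1})$ is only $O(n^{-1/2})$, and the last step of the proof supplies the sharper bound required there.

*Mode of convergence.* CDS state their intermediate Bahadur representation almost surely. Our Lemma 4.1 is a statement in probability, which is all that (2.4) needs.

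## 4. Proofs.

Three lemmas treat the two cases together. Put $\mu=1$ and $q=p_4$ in case (a), and $\mu=0$ in case (b). Set

$$\pi=fg,\quad \psi_j=\alpha-1\{\epsilon_j\le0\},\quad I=\{i:X_i\in S\},\quad N=(n-1)\delta^d,\quad r_n=\delta^\mu n^{-1/2}.$$

In both cases $\pi$ is positive and of class $C^\mu$ on $V$. Fix a compact convex set $S'\subset V$ with $S$ in its interior, and take $n$ so large that all the shrinking neighborhoods of $S$ used below lie in $S'$. A product with a factor that vanishes off $S$ is taken to be zero there.

By Condition 3, uniformly in $x\in S'$ as $e\to0$,

$$\Pr(\epsilon\le e\mid X=x)=\alpha+g(x)e+O(e^2).\tag{4.1}$$

By Condition 4, the Taylor polynomial of $\theta$ of degree $\lceil q\rceil-1\le k$ provides $c(x)\in R^s$ such that, uniformly in $x\in S$ and $t\in B$,

$$\theta(x+\delta t)=b(t)^Tc(x)+O(\delta^q),\qquad c_\nu(x)=\delta^{[\nu]}D^\nu\theta(x)\ \text{ for }[\nu]\le1.\tag{4.2}$$

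The conditions on $\kappa$ in (2.2) and (2.3) both read $1/\{2(q-\mu)\}<\kappa<1/(3d+4\mu)$. Hence

$$\delta^q=o(r_n),\qquad N^{-3/4}\log n=o(r_n),\qquad N^{-1}=O(n^{-2/3}).\tag{4.3}$$

We use Bernstein's inequality in the following form [van der Vaart and Wellner (1996), Lemma 2.2.9]. If the $\zeta_j$ are independent, $|\zeta_j|\le M$ and $\sum E\zeta_j^2\le\sigma^2$, then

$$\Pr\Big\{\Big|\sum(\zeta_j-E\zeta_j)\Big|>y\Big\}\le2\exp\Big(-\frac{y^2}{2\sigma^2+4My/3}\Big).$$

Taking $y=C\sigma(\log n)^{1/2}$ with $C$ large and adding the probabilities gives:

**(B)** *For a family of at most $n^{O(1)}$ such sums, with a common constant $M$ and a common $\sigma^2\ge\log n$, the largest deviation from the mean is $O_p\{\sigma(\log n)^{1/2}\}$.*

We apply (B) coordinatewise to sums over $j\ne i$, for $i\in I$. Each tail bound is obtained conditionally on $X_i$ and then integrated, so the means are conditional on $X_i$.

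For $x\in S+\delta B$ and $i\in I$, define

$$H(x)=\int_B b(t)b(t)^T\pi(x+\delta t)\,dt,\qquad v_i^*=H(X_i)^{-1}\frac1N\sum_{j\ne i}b_{ij}\psi_j .$$

The monomials are linearly independent on $B$, so the eigenvalues of $H(x)$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. Since $E(b_{ij}\psi_j|X_i)=0$ and $\Pr(b_{ij}\ne0|X_i)=O(\delta^d)$, (B) with $\sigma^2\asymp N$ gives

$$\max_{i\in I}|v_i^*|=O_p\{(N^{-1}\log n)^{1/2}\}.\tag{4.4}$$

**LEMMA 4.1.** *In either case of the Theorem, $\max_{i\in I}|\hat c_i-c(X_i)-v_i^*|=o_p(r_n)$.*

*Proof.* Write $H_i=H(X_i)$ and $\hat v_i=\hat c_i-c(X_i)$. Let $L_i(v)$ be (2.1) evaluated at $c=c(X_i)+v$ and divided by $2N$. This convex function is minimized at $\hat v_i$, and a subgradient at $v$ is

$$G_i(v)=\frac1N\sum_{j\ne i}b_{ij}\big(1\{\epsilon_j\le e_{ij}(v)\}-\alpha\big),\qquad e_{ij}(v)=b_{ij}^T\{c(X_i)+v\}-\theta(X_j).$$

Therefore

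$$G_i(v)^T(\hat v_i-v)\le L_i(\hat v_i)-L_i(v)\le0\quad\text{for all }v.\tag{4.5}$$

*Step 1: The subgradient on a lattice.* Let $A_n=N^{-1/2}\log n$, and let $\mathcal L$ be the set of $v\in n^{-1}\mathbb Z^s$ with $|v|\le A_n$. It has $O(n^s)$ points. For $v\in\mathcal L$ consider

$$R_i(v):=G_i(v)-H_i(v-v_i^*)=\frac1N\sum_{j\ne i}b_{ij}\big(1\{\epsilon_j\le e_{ij}(v)\}-1\{\epsilon_j\le0\}\big)-H_iv .$$

When $b_{ij}\ne0$, (4.2) and (4.3) give $e_{ij}(v)=b_{ij}^Tv+O(\delta^q)=O(A_n)$. By (4.1), conditionally on $(X_i,X_j)$, the difference of indicators then has mean $g(X_j)b_{ij}^Tv+O(\delta^q+A_n^2)$ and second moment $O(A_n)$. Since $E\{b_{ij}b_{ij}^Tg(X_j)|X_i\}=\delta^dH_i$, it follows that $E\{R_i(v)|X_i\}=O(\delta^q+A_n^2)$. Now (B) with $\sigma^2\asymp NA_n$, together with (4.3), yields

$$\max_{i\in I}\max_{v\in\mathcal L}|R_i(v)|=O_p(\delta^q+A_n^2+N^{-3/4}\log n)=o_p(r_n).\tag{4.6}$$

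*Step 2: Locating the minimizer.* Fix $\omega>0$, and put $r=\omega r_n$ and $\eta=\lambda/(3\Lambda+3)<1$. For large $n$ we have $s^{1/2}/n\le\eta r$ and $4r\le A_n$. By (4.4) and (4.6), with probability tending to one,

$$|v_i^*|\le A_n/2\quad\text{and}\quad|R_i(v)|\le\eta r\qquad\text{for all }i\in I,\ v\in\mathcal L.$$

On this event, suppose that $\hat v_i=v_i^*+r'z$ for some $i\in I$, with $|z|=1$ and $r'>2r$. Let $v$ be a point of $n^{-1}\mathbb Z^s$ nearest to $v_i^*+rz$. The rounding error is at most $\eta r$, so $v\in\mathcal L$ and

$$G_i(v)=r(H_iz+y),\qquad \hat v_i-v=(r'-r)(z+y'),$$

where $|y|\le(\Lambda+1)\eta$ and $|y'|\le\eta$. But

$$(H_iz+y)^T(z+y')\ge\lambda-\Lambda\eta-2(\Lambda+1)\eta=\eta>0,$$

which contradicts (4.5). Thus $\max_{i\in I}|\hat v_i-v_i^*|\le2\omega r_n$ with probability tending to one, and $\omega$ was arbitrary. $\square$

The next lemma is the integration by parts. In it, $h$ stands for either bandwidth.

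**LEMMA 4.2.** *Let $[\nu]\le1$, $h\to0$ and $nh^{d+2[\nu]}\to\infty$. Let $a$ be a function that vanishes off $S$, with $af\in C^{[\nu]}(R^d)$, and let $\xi_j=\xi(X_j,Y_j)$ for a bounded measurable $\xi$. Let $K_n(x,t)$, $x\in S+hB$, be measurable, uniformly bounded and zero for $t\notin B$. Assume that*

*(i) $\int K_n(x,t)t^u\,dt=1\{u=\nu\}$ for $[u]\le[\nu]$;*

*(ii) $K_n(z,t)-K_n(x,t)=o(h^{[\nu]})$ uniformly in $x\in S$, $z\in x+hB$ and $t\in B$.*

*Put $\phi=(-1)^{[\nu]}D^\nu(af)$ and*

$$T_i=\frac1{(n-1)h^{d+[\nu]}}\sum_{j\ne i}K_n\Big(X_i,\frac{X_j-X_i}h\Big)\xi_j .$$

*Then*

$$\frac1n\sum_ia(X_i)\{T_i-E(T_i|X_i)\}=\frac1n\sum_j\big[\phi(X_j)\xi_j-E\{\phi(X_1)\xi_1\}\big]+o_p(n^{-1/2}).\tag{4.7}$$

*Proof.* Let $Z_j=(X_j,Y_j)$ and $U_{ij}=h^{-d-[\nu]}a(X_i)K_n\{X_i,(X_j-X_i)/h\}\xi_j$. Then $EU_{12}^2=O(h^{-d-2[\nu]})=o(n)$. The left side of (4.7) is the average over $i\ne j$ of

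$$U_{ij}-E(U_{ij}|Z_i)=\{E(U_{ij}|Z_j)-EU_{12}\}+\tilde U_{ij},$$

where this equation defines $\tilde U_{ij}$. The variable $\tilde U_{ij}$ has mean zero given $Z_i$ and also given $Z_j$. Two such variables are therefore uncorrelated unless they have the same unordered pair of indices. Their average has second moment $O(n^{-2}EU_{12}^2)=o(n^{-1})$.

Next, $E(U_{ij}|Z_j)=\phi_n(X_j)\xi_j$, where

$$\phi_n(z)=h^{-[\nu]}\int_B(af)(z-ht)\,K_n(z-ht,t)\,dt .$$

Both $\phi_n$ and $\phi$ vanish off $S+hB$. On that set, (ii) lets us replace $K_n(z-ht,t)$ by $K_n(z,t)$, which changes $\phi_n$ by $o(1)$ uniformly. Expanding $(af)(z-ht)$ about $z$ to order $[\nu]$ and using (i), we get $\sup|\phi_n-\phi|\to0$. So the average of $(\phi_n-\phi)(X_j)\xi_j$ has variance $o(n^{-1})$, and Chebyshev's inequality gives (4.7). $\square$

**LEMMA 4.3.** *In either case of the Theorem, let $[\nu]=\mu$, and let $a$ vanish off $S$ with $af\in C^\mu(R^d)$. Then*

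$$\frac1n\sum_ia(X_i)\{\delta^{-\mu}\hat c_{i,\nu}-D^\nu\theta(X_i)\}=\frac{(-1)^\mu}n\sum_j\psi_j\frac{D^\nu(af)(X_j)}{\pi(X_j)}+o_p(n^{-1/2}).$$

*Proof.* By Lemma 4.1 and (4.2), the expression in braces is $\delta^{-\mu}v^*_{i,\nu}+o_p(n^{-1/2})$, uniformly in $i\in I$. Now $\delta^{-\mu}v^*_{i,\nu}$ is the statistic $T_i$ of Lemma 4.2 for $h=\delta$ and

$$\xi_j=\frac{\psi_j}{\pi(X_j)}1\{X_j\in S'\},\qquad K_n(x,t)=\{H(x)^{-1}b(t)\}_\nu\,\pi(x+\delta t).$$

Here $n\delta^{d+2\mu}\to\infty$, and both centering terms in (4.7) vanish because $E(\xi_j|X_j)=0$. It remains to check (i) and (ii).

The vector $\int K_n(x,t)b(t)^T\,dt$ is row $\nu$ of the identity matrix $H(x)^{-1}H(x)$, which gives (i).

For (ii), put $\pi_x(t)=\pi(x+\delta t)/\pi(x)$. The factor $\pi(x)$ cancels from $K_n$, leaving

$$K_n(x,t)=\Big\{\Big(\int_Bbb^T\pi_x\Big)^{-1}b(t)\Big\}_\nu\,\pi_x(t).$$

Let $x\in S$, $z\in x+\delta B$ and $t\in B$. If $\mu=0$, both $\pi_x(t)$ and $\pi_z(t)$ equal $1+o(1)$. If $\mu=1$, both equal $1+\delta\,t^T\nabla\pi(x)/\pi(x)+o(\delta)$. In either case $\pi_z-\pi_x=o(\delta^\mu)$ uniformly. The matrices $\int_Bbb^T\pi_x$ and $\int_Bbb^T\pi_z$ therefore differ by $o(\delta^\mu)$. Their inverses are uniformly bounded, so they too differ by $o(\delta^\mu)$. This proves (ii). $\square$

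**Proof of the Theorem for $\hat\beta_1$.** Apply Lemma 4.3 with $a=w$ and each $\nu$ with $[\nu]=1$. Since $\nabla(wf)/\pi=(\nabla w+w\ell)/g$, the result is (2.4). $\square$

**Proof of the Theorem for $\hat\beta_2$.** Put $m=w\theta$ and $a=\nabla w+w\ell$. A subscript $i$ on a function denotes its value at $X_i$.

*Step 1: Removing products of errors.* As in Härdle and Stoker (1989), we linearize $\hat\ell$. By Taylor's formula and Condition 5, uniformly in $i\in I$,

$$E(\hat f_i|X_i)=f_i+O(h^p),\qquad E(\nabla\hat f_i|X_i)=\nabla f_i+O(h^{p-1}).\tag{4.8}$$

By (B) with $\sigma^2\asymp nh^d$, both estimators are uniformly within $O_p[\{\log n/(nh^{d+2})\}^{1/2}]$ of these means. Condition (2.3) gives $h^{p-1}=O(n^{-1/2})$ and $\tau(d+2)\le3/8$. Hence $\hat f_i-f_i$ and $\nabla\hat f_i-\nabla f_i$ are $o_p(n^{-1/4})$ uniformly in $i\in I$. So is $\hat\theta_i-\theta_i$, by Lemma 4.1, (4.3) and (4.4). Since $f$ is bounded away from zero on $S$, we have, uniformly in $i\in I$,

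$$\hat\ell_i-\ell_i=\frac{\nabla\hat f_i-\ell_i\hat f_i}{\hat f_i}=\frac{\nabla\hat f_i-\ell_i\hat f_i}{f_i}+o_p(n^{-1/2})=o_p(n^{-1/4}).$$

Substituting in $\hat\beta_2=-n^{-1}\sum_i\hat\theta_i\{a_i+w_i(\hat\ell_i-\ell_i)\}$ gives

$$\hat\beta_2=-\frac1n\sum_i\theta_ia_i-\frac1n\sum_ia_i(\hat\theta_i-\theta_i)-J+o_p(n^{-1/2}),\tag{4.9}$$

where $J=n^{-1}\sum_i(m_i/f_i)(\nabla\hat f_i-\ell_i\hat f_i)$.

*Step 2: Averaging.* Lemma 4.3 with $\nu=0$, applied to each coordinate of $a$, gives

$$\frac1n\sum_ia_i(\hat\theta_i-\theta_i)=\frac1n\sum_i\frac{\psi_ia_i}{g_i}+o_p(n^{-1/2}).$$

For $J$ we use Lemma 4.2 coordinatewise with $\xi=1$, first with kernel $W^{(1)}$ and weight $m/f$, then with kernel $W$ and weight $m\ell/f$. Hypothesis (i) follows from Condition 5, and (ii) holds because these kernels do not depend on $x$. Since $E(\nabla m+m\ell)(X)=\int\nabla(mf)=0$, we get

$$J=-\frac1n\sum_i(\nabla m_i+m_i\ell_i)+\frac1n\sum_i\Delta(X_i)+o_p(n^{-1/2}),$$

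where the conditional means contribute

$$\Delta(x)=\frac{m(x)}{f(x)}\int\{h^{-1}W^{(1)}(t)-\ell(x)W(t)\}f(x+ht)\,dt .$$

Insert these two expansions in (4.9) and use $\nabla m+m\ell-\theta a=w\nabla\theta$. This gives (2.4), provided that $n^{-1}\sum_i\Delta(X_i)=o_p(n^{-1/2})$.

*Step 3: The bias.* By (4.8), $\sup|\Delta|=O(h^{p-1})\to0$, so $n^{-1}\sum_i\Delta(X_i)$ has variance $o(n^{-1})$. To bound its mean we use the extra smoothness of a convolution, as Giné and Nickl (2008) do for the integrated squared density. For $y$ near zero, put $\Gamma(y)=\int m(x)f(x+y)\,dx$. Then $\nabla\Gamma(0)=\int m\ell f$, and (4.8) gives

$$E\Delta(X)=h^{-1}\int W^{(1)}(t)\,\Gamma(ht)\,dt-\nabla\Gamma(0)+O(h^p).$$

Both $m$ and $f$ have $l=\lceil p\rceil-1\ge2$ continuous derivatives, and $m$ has compact support in $V$. We may differentiate $\Gamma$ $l$ times through $f$ and then, after the substitution $x\mapsto x-y$, twice more through $m$. So $\Gamma$ has $l+2\ge\lfloor p\rfloor+1$ continuous derivatives near zero. Its Taylor expansion of degree $\lfloor p\rfloor$ and Condition 5 now give

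$$E\Delta(X)=O(h^{\lfloor p\rfloor})=o(h^{p-1})=o(n^{-1/2}).$$

This establishes (2.4) for $\hat\beta_2$. $\square$

## References.

Chaudhuri, P. (1991a). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

Chaudhuri, P. (1991b). Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.* **39** 246–269.

Chaudhuri, P., Doksum, K. and Samarov, A. (1997). On average derivative quantile regression. *Ann. Statist.* **25** 715–744. (Our comments on the text refer to the preprint version.)

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall, London.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28** 87–129. Corrected version, arXiv:1105.5038.

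Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84** 986–995.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, Univ. of Oslo and Yale Univ.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26** 1529–1564.

Lee, S., Song, K. and Whang, Y.-J. (2015). Uniform asymptotics for nonparametric quantile regression with an application to testing monotonicity. arXiv:1506.05337.

Lee, Y.-Y. (2022). Nonparametric weighted average quantile derivative. *Econometric Theory* **38** 497–535.

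Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

Powell, J., Stock, J. and Stoker, T. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57** 1403–1430.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
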